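# To Mimic a Proportional Split, One Link per User Is Almost Enough

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Traffic engineering with migration reshapes a network's traffic matrix by choosing one attachment point for each user. We ask how precisely such choices can set the matrix. Suppose that every user could split its traffic over its potential links, in proportions that do not depend on who it talks to. We show that the resulting matrix can always be reproduced with one link per user, up to total error $O(n^2\Delta)$. Here $n$ is the number of routers and $\Delta$ is the largest traffic volume of a split user. The error does not depend on the number of users or potential links. For a fixed routing over $m$ links, we can instead preserve every link load up to $O(m\Delta)$. Without any bound on volumes, leaving $O(n^2/\epsilon)$ users split limits the matrix error to an $\epsilon$ fraction of the traffic. All three bounds are optimal up to constant factors in the worst case, and are achieved in expected polynomial time. They follow from a new rounding theorem for vector-valued functions whose variables have bounded effects and bounded interactions.

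## 1. INTRODUCTION

An operator who can rehome edge links or move virtual machines has some control over the traffic matrix itself. The framework of *traffic engineering (TE) with migration* [2, 14] captures this control: each user has several potential links, and the operator activates exactly one.

Planning is more convenient when traffic is divisible. The clustering heuristic of [2, Section 6] therefore computes a fractional plan and then fits individual users to it, expecting small users to fit well. Classical rounding theorems support this expectation for *linear* quantities, such as the volume on each potential link. The traffic matrix, however, is *quadratic* in the operator's choices, since a demand is located by both of its endpoints. Moving one user changes the effect of moving each of its partners.

This raises three questions:

- How closely can single-homed users reproduce the traffic matrix of a proportional split?
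- How much spare capacity does each link need to absorb the difference?
- If some users are large, how many must remain split?

Random assignment can leave an error that grows as the square root of the number of users. We show that this dependence can be removed entirely. Up to constant factors, the worst-case answers are $n^2\Delta$ in total, $m\Delta$ per link, and $n^2/\epsilon$ split users for relative error $\epsilon$. The first answer is the same as for linear rounding. The other two are larger than their linear counterparts, and so measure the price of letting both ends of a demand move.

Our main tool applies to any function from a product space to an $r$-dimensional normed space. If each variable has effect at most $\lambda$, and total interaction at most $\lambda$ with the other variables, then some value of the function lies within $O(r\lambda)$ of its mean. This also yields graph partitions whose edge counts are all accurate up to a term linear in the maximum weighted degree. The earlier bounds that we know of require bounded unweighted degree [8] or grow with the size of the graph [15].

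**Organization.** Section 2 recalls TE with migration, and Section 3 defines our problem. Section 4 states the rounding theorem, derives the three bounds, and shows that they are tight. Section 5 proves the rounding theorem. Section 6 applies it to scheduling migrations. Sections 7 and 8 cover related work and open questions.

## 2. TE WITH MIGRATION TODAY

We use the model of [2]. The network has a set $N$ of $n$ nodes, joined by $m$ links, and serves a set $U$ of users. User $u$ wishes to send $d_{uv}\ge0$ units to each user $v\ne u$. We identify a potential link with the node that it reaches, so $u$'s potential links form a set $L_u\subseteq N$. A *homing* $\sigma$ selects one $\sigma_u\in L_u$ for every user.

A homing determines a node-to-node traffic matrix, which is then routed with one of two objectives.

**Total link usage (TLU):** Route all traffic and minimize $\sum_e\phi_e(f_e)$, where $f_e$ is the load on link $e$ and $\phi_e$ is increasing, convex and piecewise linear.

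**Sum of throughputs (SoT):** Deliver as much traffic as the capacities and demands permit.

Under both objectives, traffic between users at the same node is delivered for free.

## 3. MIMICKING A SPLIT

### 3.1 Splits and Their Traffic Matrices

**Users split proportionally:** A *split* $x$ gives each user a probability distribution $x_u$ on $L_u$. A fraction $x_{ua}x_{vb}$ of the demand $d_{uv}$ enters at $a$ and leaves at $b$. The traffic matrix is thus

$$M(x)_{ab}=\sum_{u\ne v}d_{uv}\,x_{ua}\,x_{vb}.$$

A user is *split* if it puts positive weight on more than one link. Homings are the splits with no split users. A homing $\sigma$ *rounds* $x$ if $x_{u\sigma_u}>0$ for all $u$. Observe that $M(x)$ is the mean of $M(\sigma)$ when each $\sigma_u$ is drawn independently from $x_u$. We measure the distance between matrices by $\|\cdot\|_1$, the sum of the absolute values of the entries.

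**Errors are compared with user volumes:** The *volume* of $u$ is $\sum_v(d_{uv}+d_{vu})$. We write $\Delta$ for the largest volume of a split user, and $T$ for the total demand.

**A routing turns matrices into loads:** A *routing* specifies the fraction $\rho_e(a,b)\in[0,1]$ of the traffic from $a$ to $b$ that crosses link $e$. The load on $e$ is $f_e(x)=\sum_{a,b}\rho_e(a,b)M(x)_{ab}$.

| Notation | Description |
|---|---|
| $n$, $m$ | Numbers of network nodes and network links |
| $\sigma$, $x$ | A homing and a split |
| $M(x)$, $f_e(x)$ | Traffic matrix and load on link $e$ |
| $\Delta$ | Largest volume of a split user |
| $T$ | Total demand, $\sum_{u\ne v}d_{uv}$ |

Table 1: Notation for splits and homings.

### 3.2 Why Simpler Approaches Fall Short

**Arbitrary fractional flows cannot be mimicked.** Let many users have potential links to $a$ and $b$, with unit demand between every ordered pair. If users may choose links separately for each piece of traffic, they can produce $M_{aa}=M_{bb}=T/2$. In any homing, the less popular node has diagonal entry at most $T/4$, however small the users are relative to $T$. This is why we restrict attention to proportional splits.

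**Fitting link totals is not enough.** The best-fit rule of [2] matches the total volume on each potential link of a cluster. Take $p$ disjoint sender-receiver pairs with unit demands, where $p$ is even. Senders split evenly between $a$ and $b$, and receivers between $a'$ and $b'$. Homing half of the pairs at $(a,a')$ and half at $(b,b')$ matches every link total. Yet the matrix error is $T$.

**Independent sampling is noisy.** In the same instance, drawing each user's link at random gives expected error $\Theta(\sqrt p)$, although $\Delta=1$.

### 3.3 Practical Considerations

**Choosing the split.** We take $x$ as given, and do not address finding the best split.

**Size of the constants.** We have not optimized our constants. The bounds are informative when users greatly outnumber router pairs. They say nothing about an instance as small as the Internet2 data in [2].

## 4. SINGLE-HOMING COSTS LITTLE

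### 4.1 A Rounding Theorem

Let $\Omega=\prod_{u\in U}\Omega_u$ be a finite product, and let $\|\cdot\|$ be any norm on $\mathbb R^r$. Write $\sigma^{u\to a}$ for $\sigma$ with coordinate $u$ reset to $a$. We call $F:\Omega\to\mathbb R^r$ *$\lambda$-smooth* if it has two properties.

- **Bounded effects.** For all $\sigma,u,a$, we have $\|F(\sigma)-F(\sigma^{u\to a})\|\le\lambda$.
- **Bounded interactions.** There is a symmetric nonnegative matrix $w$, with zero diagonal and row sums at most $\lambda$, such that for all $\sigma$, $u\ne v$, $a$ and $b$,
$$\|F(\sigma)-F(\sigma^{u\to a})-F(\sigma^{v\to b})+F(\sigma^{u\to a,\,v\to b})\|\le w_{uv}.$$

THEOREM 4.1. *For every $\lambda$-smooth $F:\Omega\to\mathbb R^r$ and every product distribution on $\Omega$, some $\sigma\in\Omega$ satisfies*
$$\|F(\sigma)-\mathbb EF\|\le172\,r\lambda .$$

We prove this in Section 5. Bounded effects alone would not suffice. Let $S$ be the sum of $p$ independent uniform $\pm\frac12$ variables, and let $F=\sqrt p\,(\cos(S/\sqrt p),\sin(S/\sqrt p))$. Every effect has Euclidean norm at most 1, and every value has norm $\sqrt p$. The mean has norm only $\sqrt p\cos^p(1/(2\sqrt p))\le e^{-1/8}\sqrt p$.

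### 4.2 Implications for TE with Migration

THEOREM 4.2. *Let $x$ be any split.*

*(a) Some homing $\sigma$ that rounds $x$ has $\|M(\sigma)-M(x)\|_1\le688\,n^2\Delta$.*

*(b) For each fixed routing, some homing $\sigma$ that rounds $x$ has $|f_e(\sigma)-f_e(x)|\le344\,m\Delta$ on every link $e$.*

*(c) For each $\epsilon>0$, some split $x'$ with at most $1376\,n^2/\epsilon$ split users has $\|M(x')-M(x)\|_1\le\epsilon T$.*

*For rational inputs, each of these can be found in expected polynomial time.*

PROOF. Let $\Omega_u$ be the support of $x_u$. Consider $F(\sigma)=\sum_{u\ne v}d_{uv}\,\psi(\sigma_u,\sigma_v)$, where any two values of $\psi$ are within distance $\kappa$. Every effect is at most $\kappa\Delta$. We may take $w_{uv}=2\kappa(d_{uv}+d_{vu})$ if both users are split, and $w_{uv}=0$ otherwise. Hence $F$ is $2\kappa\Delta$-smooth.

For (a), let $\psi(a,b)$ be the matrix with a single 1 in position $(a,b)$. Apply Theorem 4.1 with the norm $\|\cdot\|_1$, so that $r=n^2$ and $\kappa=2$.

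For (b), let $\psi(a,b)=(\rho_e(a,b))_e$ and use the maximum norm, so that $r=m$ and $\kappa=1$.

For (c), call a user *heavy* if its volume exceeds $\Delta'=\epsilon T/(688n^2)$. Volumes sum to $2T$, so at most $1376n^2/\epsilon$ users are heavy. Let them keep their distributions. As a function of the other users' links, the matrix is an average of $4\Delta'$-smooth functions with a common $w$. It is therefore $4\Delta'$-smooth, and its mean is $M(x)$. Theorem 4.1 gives error at most $688n^2\Delta'=\epsilon T$.

We establish the running time in Section 5.4. □

The homing in (a) does not depend on the topology or on the capacities. It serves both objectives at once. Below, $\mathrm{SoT}(x)$ and $\mathrm{TLU}(x)$ denote the optimal values for the matrix $M(x)$.

COROLLARY 4.3. *The homing in Theorem 4.2(a) satisfies $\mathrm{SoT}(\sigma)\ge \mathrm{SoT}(x)-344\,n^2\Delta$. If every node can reach every other within $\ell$ hops, and every $\phi_e$ has slope at most $\alpha$, then also $\mathrm{TLU}(\sigma)\le \mathrm{TLU}(x)+344\,\alpha\ell n^2\Delta$.*

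PROOF. Both matrices sum to $T$. Thus the entries that increase, and the entries that decrease, each change by at most $344n^2\Delta$ in total. Start with an optimal flow for $M(x)$, and scale down each commodity that exceeds its new demand. This proves the first claim. For the second, also send the added demand along shortest paths. □

Theorem 4.1 has a purely combinatorial consequence as well.

COROLLARY 4.4. *Let $G_1,\dots,G_\ell$ be loopless graphs on one vertex set, with nonnegative edge weights and maximum weighted degrees $\Delta_1,\dots,\Delta_\ell>0$. Assign the vertices independently, with any probabilities, to $q$ classes. Then there is an outcome in which, for every $i$, the weight of $G_i$ inside each class and between each two classes is within $344\,\ell^2q^2\Delta_i$ of its expectation.*

PROOF. List these weights in a vector, dividing those of $G_i$ by $\Delta_i$. The vector has at most $\ell q^2$ coordinates. In the maximum norm, its effects are at most 1. For $w_{uv}$, take twice the sum over $i$ of the weight of $uv$ in $G_i$ divided by $\Delta_i$. The vector is then $2\ell$-smooth. □

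A star, with two equally likely classes, shows that the error must be at least linear in the degree.

### 4.3 Worst-Case Instances

We now show that all three parts of Theorem 4.2 are tight, even with two potential links per user. Both constructions use the same gadget.

A *group* consists of $p$ users with potential links to two nodes, $a$ and $b$. Each member sends $1/p$ to every other member, and $x$ splits every member evenly. Suppose that another split $x'$ gives member $u$ weight $\frac12+y_u$ on $a$. Let $Y=\sum_uy_u$, so that $|Y|\le p/2$. The group's internal traffic from $a$ to $b$ becomes $\frac1p\sum_{u\ne v}(\frac12+y_u)(\frac12-y_v)$. The linear terms cancel, so this exceeds its value under $x$ by

$$\frac1p\Big(\sum_uy_u^2-Y^2\Big).\tag{1}$$

The same holds from $b$ to $a$. Thus a well-balanced homing of a group creates extra crossing traffic.

THEOREM 4.5. *For every $q\ge1$ and $0<\epsilon\le1/9$, there is an instance with $n=3q$ nodes and a split $x$ with the following properties. Every homing has matrix error at least $n^2\Delta/54$. Every split with matrix error at most $\epsilon T$ has more than $n^2/(324\epsilon)$ split users.*

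PROOF. The nodes are $a_i,b_i,c_i$ for $1\le i\le q$. For each pair $(i,j)$, create a group of size $p=\lfloor1/(9\epsilon)\rfloor$ on $a_i$ and $b_i$. Each member also sends one unit to a private partner fixed at $c_j$. Then $\Delta\le3$ and $T\le2q^2p$.

Under $x'$, the entries $(a_i,c_j)$ and $(b_i,c_j)$ change by $Y_{ij}$ and $-Y_{ij}$. The entries $(a_i,b_i)$ and $(b_i,a_i)$ each change by the sum of (1) over $j$. Therefore

$$\|M(x')-M(x)\|_1\ \ge\ \sum_{i,j}\Big(2|Y_{ij}|-\frac{2Y_{ij}^2}{p}\Big)+\frac2p\sum_uy_u^2\ \ge\ \frac2p\sum_uy_u^2 ,$$

where $u$ ranges over all $q^2p$ group members. Each single-homed member contributes $1/(2p)$ to the last sum. A homing thus has error at least $q^2/2\ge n^2\Delta/54$.

If at most half of the members are split, the error is at least $q^2/4\ge T/(8p)>\epsilon T$. So more than $q^2p/2\ge q^2/(36\epsilon)$ members must be split. □

THEOREM 4.6. *For every odd $m\ge3$, there is an instance on an undirected tree with $m$ links and diameter 3, and a split $x$, such that every homing raises the load of some link by at least $(m-1)\Delta/32$.*

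PROOF. Let $m=2q+1$. Join two hubs, $A$ and $B$. Attach leaves $a_1,\dots,a_q$ to $A$ and leaves $b_1,\dots,b_q$ to $B$. For each $j$, create a group of size $p=q^2$ on $a_j$ and $b_j$. Each member also sends one unit to a private partner fixed at $A$, and one unit to a private partner fixed at $B$. Then $\Delta\le4$.

Fix a homing. By (1), the two-way traffic between $a_j$ and $b_j$ rises by $\eta_j=\frac12-2Y_j^2/p$. The loads on the two leaf links of group $j$ rise by $\eta_j+2Y_j$ and $\eta_j-2Y_j$. The larger of these is at least $|Y_j|$, since $2Y_j^2/p\le|Y_j|$. Wherever a member is homed, exactly one of its two unit demands crosses $AB$. So the load on $AB$ rises by $\sum_j\eta_j$.

If some $|Y_j|\ge q/4$, a leaf link gains at least $q/4$. Otherwise every $\eta_j\ge3/8$, and $AB$ gains more than $q/4$. Finally, $q/4\ge(m-1)\Delta/32$. □

Rerouting cannot help in Theorem 4.6, because the network is a tree.

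These bounds differ sharply from the case in which no two split users exchange traffic. There $M$ is linear in $x$, so a basic solution has zero error with at most $n^2$ split users. With two potential links per user, the link error in that case is $O(\sqrt m\,\Delta)$ [16, 20], and it is $O(\Delta)$ when paths have bounded length [7].

## 5. THE SAMPLE-AND-REPAIR ALGORITHM

We now prove Theorem 4.1. We scale $F$ so that $\lambda=1$, and write $x_{ua}$ for the probability that $\sigma_u=a$. Since $w$ is symmetric and nonnegative with row sums at most 1, its eigenvalues lie in $[-1,1]$.

### 5.1 Overview of the Algorithm

A random $\sigma$ may be far from the mean. However, it is likely to be far only in directions in which many users can move $F$. In those directions, we can spread the correction thinly over many users. A thinly spread correction has little interaction with itself, so it behaves almost linearly.

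Let $g_{ua}(\sigma)=F(\sigma)-F(\sigma^{u\to a})$. A *repair* is a vector of fractional moves $z_{ua}\ge0$ whose totals $z_u=\sum_az_{ua}$ satisfy

$$z_u\le1\ \text{ for all }u,\qquad\sum_uz_u^2\le16r .$$

Repairs form a compact convex set. The algorithm has four steps.

- **Step I: Sample.** Draw $\sigma$ from the product distribution. Let $\xi=F(\sigma)-\mathbb EF$.
- **Step II: Compute a repair** that minimizes the *residual* $\|\xi-\sum_{u,a}z_{ua}g_{ua}(\sigma)\|$, to within $r/2$. If the residual exceeds $160.5r$, return to Step I.
- **Step III: Give each user one destination,** by passing to a basic solution.
- **Step IV: Choose who moves.** Round the repair while keeping its interaction small, and move the chosen users.

### 5.2 A Good Repair Exists

Let $\|\cdot\|_*$ be the dual norm, and let $t_+=\max(t,0)$. For $\theta\in\mathbb R^r$, define

$$h_u(\theta,\sigma)=\Big(\sum_ax_{ua}\langle\theta,g_{ua}(\sigma)\rangle_+^2\Big)^{1/2},\qquad H(\theta,\sigma)=\Big(\sum_uh_u(\theta,\sigma)^2\Big)^{1/2}.$$

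Thus $H$ measures how much room there is at $\sigma$ to decrease $\langle\theta,F\rangle$. As a function of $\theta$, it is subadditive and positively homogeneous.

Let $s(\theta)^2=\mathbb E\,H(\theta,\sigma)^2$. When $a$ is drawn from $x_u$, the pair $(\sigma,\sigma^{u\to a})$ is exchangeable, and exchanging it negates $g_{ua}$. Hence

$$s(\theta)^2=\tfrac12\sum_u\mathbb E\sum_ax_{ua}\langle\theta,g_{ua}(\sigma)\rangle^2 .$$

In particular, $s$ is a seminorm. The Efron–Stein inequality [9, Theorem 3.1] states that $\mathrm{Var}\langle\theta,F\rangle$ is at most this quantity.

To show that $H$ is usually close to $s$, we use the following inequality.

THEOREM 5.1 (Maurer [17, Theorem 13], as restated in [19]). *Let $Z$ be a function of independent variables, and let $D_v=Z(\sigma)-\min_bZ(\sigma^{v\to b})$. Suppose that always $D_v\le1$ for all $v$ and $\sum_vD_v^2\le cZ$, where $c\ge1$. Then for $t>0$,*
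$$\Pr[Z-\mathbb EZ>t]\le e^{-t^2/(2c\,\mathbb EZ+ct)},\qquad\Pr[\mathbb EZ-Z>t]\le e^{-t^2/(2c\,\mathbb EZ)}.$$

LEMMA 5.2. *If $\|\theta\|_*\le1$ and $\tau>0$, then $\Pr[\,|H(\theta,\sigma)-s(\theta)|>\tau\,]\le2e^{-\tau^2/18}$.*

PROOF. We omit $\theta$ from the notation. Bounded effects give $0\le h_u\le1$. Changing $\sigma_v$ changes $g_{ua}$ by at most $w_{uv}$ in norm, for each $u\ne v$. By the triangle inequality, it changes $h_u$ to a value $h_u'$ with $|h_u-h_u'|\le w_{uv}$. Since $h_u^2-h_u'^2\le2h_u(h_u-h_u')$, we get

$$H(\sigma)^2-H(\sigma^{v\to b})^2\ \le\ h_v^2+2\sum_uw_{uv}h_u\ \le\ \big((I+2w)h\big)_v .$$

The right side is at most 3, and the sum of its squares over $v$ is at most $9H^2$. So $Z=H^2/3$ satisfies Theorem 5.1 with $c=3$. This gives

$$\Pr[H^2-s^2>t]\le e^{-t^2/(18s^2+9t)},\qquad\Pr[s^2-H^2>t]\le e^{-t^2/(18s^2)}.$$

For the event $H>s+\tau$, take $t=\tau(2s+\tau)$. Then $18s^2+9t\le9(2s+\tau)^2$, so the probability is at most $e^{-\tau^2/9}$.

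The event $H<s-\tau$ requires $\tau<s$. Take $t=2\tau s-\tau^2\ge\tau s$, which gives probability at most $e^{-\tau^2/18}$. □

Next, we treat all directions at once.

LEMMA 5.3. *With probability at least $1/2$, every $\theta$ with $\|\theta\|_*\le1$ satisfies*
$$\langle\theta,\xi\rangle\le\max\{160r,\ 4\sqrt r\,H(\theta,\sigma)\}.$$

PROOF. Let $C$ be the covariance matrix of $\xi$, and let $C^\dagger$ be its pseudoinverse. Almost surely $\xi$ lies in the range of $C$, and $\mathbb E\,\xi^\top C^\dagger\xi\le r$. By Markov's inequality, $\xi^\top C^\dagger\xi\le4r$ with probability at least $3/4$. In that event, Cauchy–Schwarz and Efron–Stein give

$$\langle\theta,\xi\rangle\le2\sqrt r\,(\theta^\top C\theta)^{1/2}\le2\sqrt r\,s(\theta)\quad\text{for all }\theta.\tag{2}$$

Set $R=80\sqrt r$, and let $K$ be the unit ball of the norm $\max\{\|\theta\|_*,\,s(\theta)/R\}$. By the usual volume argument, $K$ contains a $\frac18$-net in this norm with at most $17^r$ points. Apply Lemma 5.2 with $\tau=R/8$ to each of them. Except with probability $2\cdot17^re^{-50r/9}<1/4$, all net points have $|H-s|\le R/8$. Fix a $\sigma$ for which both this and (2) hold.

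Let $H^*$ be the maximum of $H$ on $K$. Every point of $K$ is a net point plus a point of $K/8$. So $H^*\le9R/8+H^*/8$, that is, $H^*\le9R/7$.

Now take $\theta\in K$ with $s(\theta)=R$, and let $\theta'$ be a nearest net point. Then $s(\theta')\ge7R/8$, and so

$$H(\theta)\ \ge\ H(\theta')-H(\theta'-\theta)\ \ge\ \frac{3R}4-\frac{9R}{56}\ \ge\ \frac R2 .$$

Any $\theta$ with $\|\theta\|_*\le1$ and $s(\theta)>R$ can be scaled down to such a point, so it has $s(\theta)\le2H(\theta)$. Thus $s(\theta)\le\max\{R,2H(\theta)\}$ whenever $\|\theta\|_*\le1$. Substituting into (2) proves the lemma. □

LEMMA 5.4. *In the event of Lemma 5.3, some repair has residual at most $160r$.*

PROOF. The residual is the maximum, over $\|\theta\|_*\le1$, of
$$\langle\theta,\xi\rangle-\sum_{u,a}z_{ua}\langle\theta,g_{ua}\rangle .\tag{3}$$
By the minimax theorem, it suffices to find, for each such $\theta$, a repair that makes (3) at most $160r$.

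If $\langle\theta,\xi\rangle\le160r$, take $z=0$. Otherwise $160r<\langle\theta,\xi\rangle\le4\sqrt r\,H$, and we take

$$z_{ua}=\frac{4\sqrt r}{H}\;x_{ua}\,\langle\theta,g_{ua}\rangle_+ .$$

By Cauchy–Schwarz, $z_u\le4\sqrt r\,h_u/H$. This gives $\sum_uz_u^2\le16r$. It also gives $z_u\le1$, because $H>40\sqrt r$. So $z$ is a repair. The sum in (3) equals $4\sqrt r\,H$, so (3) is at most zero. □

### 5.3 Choosing Who Moves

A repair may move many users, so we cannot choose them by linear considerations alone: the chosen users might all interact with each other. The next lemma avoids this. A coordinate is *fractional* if it lies strictly between 0 and 1.

LEMMA 5.5. *Let $w$ be symmetric, with zero diagonal and no eigenvalue below $-1$. Let $J$ be a matrix with $r$ rows, and let $y\in[0,1]^U$. Then some $y'\in[0,1]^U$ has fewer than $2r$ fractional coordinates, agrees with $y$ on the non-fractional coordinates of $y$, and satisfies*
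$$Jy'=Jy,\qquad y'^\top wy'\le y^\top wy+r .$$

PROOF. Call a nonzero vector $\delta$ *free* if $J\delta=0$ and $\delta$ is supported on the currently fractional coordinates. The line through the current point in a free direction meets the cube in a segment. If a function is concave on that segment, then one endpoint has no larger value than the current point. Moving there preserves $Jy$ and reduces the number of fractional coordinates. We make such moves in two phases.

*Phase 1.* While some free $\delta$ has $\delta^\top w\delta\le0$, move along it without increasing $y^\top wy$.

Let $S$ be the fractional set when this ends, and let $w_S$ be the corresponding principal submatrix. It is positive definite on a subspace of codimension at most $r$, so it has at most $r$ negative eigenvalues. Each of them is at least $-1$. Since $w_S$ has trace zero, its positive eigenvalues sum to at most $r$.

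Let $P$ be obtained from $w_S$ by replacing its negative eigenvalues with zero. Then $P\succeq0$, $P\succeq w_S$ and $\mathrm{tr}\,P\le r$. Choose numbers $\beta_u>P_{uu}$, for $u\in S$, with $\sum_u\beta_u\le2r$.

*Phase 2.* We now use the potential

$$\Psi(y)=y^\top wy+2\sum_{u\in S}\beta_u\,y_u(1-y_u),$$

which lies between $y^\top wy$ and $y^\top wy+r$ on the cube.

Suppose that $q\ge2r$ coordinates are fractional. Restrict $P$ and $B=\mathrm{diag}(\beta)$ to them. The matrix $B^{-1/2}PB^{-1/2}$ is positive semidefinite and has trace at most $q$. The vectors $B^{1/2}\delta$, with $\delta$ free or zero, form a subspace of dimension at least $q-r\ge q/2$. Some vector in an orthonormal basis of this subspace therefore has Rayleigh quotient at most 2. The corresponding free $\delta$ satisfies

$$\delta^\top w\delta\ \le\ \delta^\top P\delta\ \le\ 2\,\delta^\top B\delta .$$

So $\Psi$ is concave along $\delta$, and we move without increasing $\Psi$. We repeat until fewer than $2r$ coordinates are fractional. The bounds on $\Psi$ then give the claim. □

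### 5.4 Putting the Steps Together

PROOF OF THEOREM 4.1. By Lemmas 5.3 and 5.4, each pass through Steps I and II succeeds with probability at least $1/2$. Let $\sigma$ and $z$ be the result of a successful pass.

For Step III, consider all nonnegative vectors with the same totals $z_u$ and the same sum $\sum_{u,a}z_{ua}g_{ua}$ as $z$. Replace $z$ by a vertex of this polytope. If $p$ users have $z_u>0$, the vertex has at most $p+r$ positive coordinates. So at most $r$ users have more than one destination. Cancel their moves, which adds at most $r$ to the residual.

Every remaining user with $z_u>0$ has a single destination $a(u)$. Set $y_u=z_u$ for these users and $y_u=0$ for all others. Then $y^\top wy\le\sum_uy_u^2\le16r$.

For Step IV, apply Lemma 5.5 to $y$. Column $u$ of $J$ is $g_{u,a(u)}(\sigma)$ if $y_u>0$, and zero otherwise. Let $A=\{u:y'_u=1\}$. Cancelling the moves that are still fractional adds at most $2r$ to the residual, so

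$$\Big\|\xi-\sum_{u\in A}g_{u,a(u)}(\sigma)\Big\|\le163.5\,r .$$

Since $w$ is nonnegative, we also have

$$\sum_{\{u,v\}\subseteq A}w_{uv}\ \le\ \tfrac12\,y'^\top wy'\ \le\ 8.5\,r .$$

Move the users of $A$ to their destinations one after another, and call the result $\sigma^*$. When $u$ moves, the vector subtracted from $F$ differs from $g_{u,a(u)}(\sigma)$ by at most $\sum_vw_{uv}$ in norm, where $v$ ranges over the users that moved earlier. Summing over $A$ gives $\|F(\sigma^*)-\mathbb EF\|\le163.5r+8.5r=172r$. □

**Running time.** In Theorem 4.2, both $F$ and $\mathbb EF$ have explicit formulas, and the norm is $\ell_1$ or $\ell_\infty$. Step II is then a convex program that need only be solved approximately, and it is run at most twice in expectation. Step III is linear programming.

Step IV makes at most $|U|$ moves. Each direction is found by symmetric Gaussian elimination of a rational quadratic form on a rational subspace. The slack in the choice of $\beta$ lets us compute rational $\beta_u$ from approximations of $P_{uu}$. Given $w$, $J$ and $\beta$, each direction depends only on which coordinates are fractional, so all bit lengths stay polynomial. This completes the proof of Theorem 4.2.

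## 6. DISCUSSION: MIGRATING ONE USER AT A TIME

Suppose that the operator must change from one homing to another. If users could be split, they could all shift gradually. At time $t\in[0,1]$, each would put weight $t$ on its new link and $1-t$ on its old one. Call this split $x(t)$. We show that a sequence of single migrations can track this whole transition, at the cost of a logarithmic factor.

THEOREM 6.1. *Let two homings differ on $p\ge2$ users, each of volume at most $\Delta$. These users can be ordered so that, for every $j$, the traffic matrix after $j$ migrations is within $O(n^2\Delta\log p)$ of $M(x(j/p))$ in the norm $\|\cdot\|_1$.*

PROOF. Assume that $\Delta>0$. For a set $S$ of migrated users, let $G(S)\in\mathbb R^{n^2+1}$ consist of the traffic matrix and a *counter* $\Delta|S|$. This function is $4\Delta$-smooth in the $\ell_1$ norm.

At level $i$, every user is assigned a dyadic subinterval of $[0,1]$ of length $2^{-i}$. Let each user migrate at an independent uniform time in its interval, and let $\gamma_i(t)$ be the expected value of $G$ at time $t$. Thus $\gamma_0(t)=(M(x(t)),\Delta pt)$.

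To reach level $i+1$, we assign each user of an interval $I$ to one half of $I$. For $t\in I$, the value $\gamma_{i+1}(t)$ depends only on these choices, and its mean under uniform choices is $\gamma_i(t)$. It is also $4\Delta$-smooth in the choices. Indeed, once we fix each user's relative position within its half, each choice affects only that user's membership in $S$.

Apply Theorem 4.1 to the values of $\gamma_{i+1}$ at the three interior quarter points of $I$, using the largest of their three $\ell_1$ norms. This makes $\gamma_{i+1}-\gamma_i$ have norm $O(n^2\Delta)$ at those points. The difference vanishes at the ends of $I$, and it is a polynomial of degree at most two on each half. By interpolation, its norm is $O(n^2\Delta)$ throughout $I$.

By the counter at the midpoint, each half receives at most half of the users of $I$, plus $O(n^2)$. So after $\lceil\log_2p\rceil$ levels, every interval holds $O(n^2)$ users. Order the users by interval, breaking ties arbitrarily.

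At an endpoint $t$ of a final interval, the migrated set $S$ is deterministic, and $\|G(S)-\gamma_0(t)\|_1=O(n^2\Delta\log p)$. Every prefix of the order is within $O(n^2)$ migrations of such a set, so it obeys the same bound for some $t$. If the prefix has length $j$, the counter gives $|j-pt|=O(n^2\log p)$. Since $t\mapsto M(x(t))$ is $2p\Delta$-Lipschitz, we may replace $t$ by $j/p$. □

We do not know whether the logarithm is necessary. For linear functions, the Steinitz lemma removes it [12].

## 7. RELATED WORK

### 7.1 Traffic Engineering

The model, and the idea of fitting small users to a fractional plan, come from [2]; see also Keller, Schapira and Rexford [14]. In [2], the fit is evaluated experimentally, and traffic within a cluster is identified as a difficulty. Our lower bounds are built from such traffic. Theorem 4.2(b) is analogous to the theorem of Dinitz, Garg and Goemans [10], which makes a single-source flow unsplittable while adding at most one demand to each link.

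### 7.2 Rounding and Discrepancy

When $w=0$, Theorem 4.1 is classical, with a much better constant. It follows from the Shapley–Folkman lemma [21], or from the arguments of Beck and Fiala [7] and Bárány and Grinberg [5]. Step III is that argument.

For non-additive Lipschitz functions, Hollender *et al.* [13] and Dupré la Tour and Fujii [11] use topological methods to find partitions whose parts have nearly equal values. Those results do not prescribe the common value, and the example in Section 4.1 shows that a Lipschitz condition does not suffice to approach the mean. Avila, Rohwedder and Wennmann [3] treat sparse coverage functions by rounding sets of variables on which the functions are linear. Barvinok and Rudelson [6] give conditions under which several quadratic forms attain their Gaussian means at a common real vector.

Our proof adapts several known ideas. Conditions on mixed second differences, and their use in controlling the Efron–Stein variance estimate, appear in the work of Maurer [18]. Lemma 5.2 follows that approach and the one in [19]. Moving to the boundary along concave directions is the principle of pipage rounding [1]. Phase 2 of Lemma 5.5 is a deterministic relative of Bansal's sub-isotropic rounding [4].

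### 7.3 Graph Partitioning

The closest nonlinear results that we know of concern judicious partitions. For unweighted graphs of bounded degree, Bollobás and Scott [8] match the expected edge counts of a random partition up to a constant that depends on the degree. Rautenbach and Szigeti obtain two simultaneous cuts with loss $\Delta^3$, as reported in [15]. Kühn and Osthus [15] allow large degrees through a second-moment argument, whose error grows with the number of edges.

In our setting, a user of small volume may talk to every other user, so degree bounds do not apply. Corollary 4.4 covers this case. For fixed numbers of graphs and classes, its error is two-sided, linear in the weighted degree, and independent of the size of the graphs.

## 8. CONCLUSIONS AND FUTURE WORK

Although the traffic matrix depends quadratically on where users attach, single-homed users can reproduce any proportional split with an error that does not grow with their number. We determined, up to constant factors, the worst-case matrix error, the spare capacity needed per link, and the number of users that must remain split.

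Natural next steps are to reduce the constants, to derandomize Step I, and to settle whether the logarithm in Theorem 6.1 is needed. It would also be useful to know the best error for each individual matrix entry, for which we have only the $O(n^2\Delta)$ bound on the total.
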